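# The Limits of Modular Inference: LP-SparseMAP Is Nearly Instance-Optimal for Coarse Factors of Bounded Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

LP-SparseMAP builds a differentiable layer from a factor graph, using one maximization oracle per factor, at the cost of relaxing the marginal polytope. Could another algorithm do better with the same oracles? We show that for large factors of bounded sensitivity it essentially cannot, on any instance. Take a fixed number of factors over $d$ variables with a fixed label set, where changing one variable changes a factor's score by $O(1)$. No algorithm making $m$ oracle calls can distinguish this model from one whose *exact* SparseMAP value and output match those of LP-SparseMAP, up to $O(\sqrt{d\log(dm)})$ in value and in squared distance. Both quantities have natural scale $d$. For factors of bounded sensitivity, we also give a nearly minimax-optimal decoder, and we determine the exact exponential cost of tightening the relaxation on product models. For factors with hard constraints we prove a worst-case counterpart: every gap of the relaxation becomes an NP-hardness gap once factors may be combined by sums and maxima.

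## 1 Introduction

Many structured models are assembled from parts that are easy in isolation: a tagger and an aligner, or the rows and columns of a grid. Each part has its own maximization routine, but the parts must agree on shared variables, which makes the whole intractable.

Dual decomposition coordinates these routines by adjusting their input scores (Komodakis et al., 2007; Martins et al., 2015). Niculae and Martins (2020) turned this principle into a hidden layer and a loss, **LP-SparseMAP**, which extends SparseMAP (Niculae et al., 2018) to arbitrary factor graphs. Its appeal is **modularity**: the solver needs only a maximum a posteriori (MAP) oracle for each factor. Its weakness is that factors agree only in expectation, so the output can be far from exact SparseMAP.

The same oracles support branch-and-bound, lift-and-project and the enumeration of near-optimal structures. One might therefore expect the local polytope to be just the first of many increasingly accurate modular relaxations of polynomial cost. We show that, for coarse factors of bounded sensitivity, it is essentially the last.

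- We prove **optimality on every instance**, up to a lower-order term. Wherever a modular algorithm guarantees an accurate answer using subexponentially many calls, LP-SparseMAP is accurate too (Theorem 1). With a larger error term, this persists under a known matching or dependency-tree constraint (Proposition 1).
- We show that a weighted vote among samples from the local distributions is a **nearly minimax-optimal decoder** (Theorem 2).
- We find the **exact price of tightening** on $n$ independent copies of a model. The best bound certifiable with $e^{nR}$ calls per factor is given by a rate–distortion formula that interpolates between LP-SparseMAP and SparseMAP (Theorem 3).
- We treat **hard constraints and white-box access** in the worst case. Every feasible factor graph has expansions, with linear-time factors, on which it is NP-hard to tell whether exact inference behaves like its relaxed layer or its exact layer (Theorem 4).

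The first three results are unconditional and allow the algorithm unlimited computation.

## 2 Background

### 2.1 Notation

There are $d\ge2$ variables with labels in $[q]$, where $q\ge2$. A *structure* is an element $y\in[q]^d$. A *marginal vector* $\mu=(\mu_1,\dots,\mu_d)$ lists one distribution on $[q]$ per variable. We write $\mu_P$ for the marginals of a distribution $P$ over structures, and identify a structure with its one-hot marginals.

A function is *additive* if $g(y)=\sum_j g_j(y_j)$. Its expectation depends only on the marginals $\mu$ and is written $g(\mu)$. Norms are Euclidean, logarithms are natural, and $[\![\cdot]\!]$ is the indicator of a condition.

### 2.2 Exact and relaxed inference

A factor graph $G$ has unary scores $\eta$ and $k$ factors. Factor $f$ has a scope $S_f\subseteq[d]$ and a score $\theta_f:[q]^{S_f}\to\mathbb R$. Its concave envelope is the polyhedral function
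$$\hat\theta_f(\mu)=\max\{\mathbb E_{p}\,\theta_f:\ p\text{ has marginals }(\mu_j)_{j\in S_f}\}.$$
Fix $\gamma\ge0$ and let $\psi(\mu)=\langle\eta,\mu\rangle-\frac\gamma2\|\mu\|^2$. The exact and relaxed values are
$$\mathrm{Exact}(G)=\max_P\ \mathbb E_P\sum_f\theta_f+\psi(\mu_P),\qquad \mathrm{LP}(G)=\max_\mu\ \sum_f\hat\theta_f(\mu)+\psi(\mu).$$
The exact objective at $P$ is at most the relaxed objective at $\mu_P$.

For $\gamma>0$ the optimal marginals are unique. They are the **SparseMAP** output $\mu^\star(G)$ and the **LP-SparseMAP** output $\mu^{\rm LP}(G)$. The binary formulation of Niculae and Martins (2020) is the case $q=2$, $\gamma=1/2$, after a shift of $\eta$. Taking $\gamma=0$ gives MAP and LP-MAP.

### 2.3 Modular algorithms

Factor $f$ has *sensitivities* $c_f=(c_{fj})_j\ge0$ if
$$|\theta_f(y)-\theta_f(z)|\le \mathrm{dist}_f(y,z):=\sum_{j\in S_f}c_{fj}[\![y_j\ne z_j]\!].$$
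We set $c_{fj}=0$ outside $S_f$ and assume $c_f\neq0$. An additive $g$ is *$f$-slow* if $\max g_j-\min g_j\le c_{fj}$ for every $j$.

A *call* to factor $f$ submits an additive function $\lambda$ on $S_f$, of any magnitude. The answer is
$$h_f(\lambda)=\max_y\ \theta_f(y)+\lambda(y),$$
together with the set of all maximizers. Large scores clamp variables, so one call can also evaluate $\theta_f(y)$.

A **modular algorithm** knows $d,q,\eta,\gamma$, the scopes and the sensitivities. It learns about the $\theta_f$ only through calls, and may be adaptive and randomized. A *peer* of $G$ is a factor graph with the same known data.

**Examples.** A chain with transition scores in $[0,1]$ has sensitivity $2$ at every position, whatever its length. LP-SparseMAP is modular, as is any branching or cutting-plane scheme that reaches the factors only through their oracles.

## 3 Optimality on every instance

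### 3.1 Main result

**Theorem 1.** *Let $G$ be any factor graph with sensitivities $(c_f)$. Let $\mathcal A$ be a modular algorithm making at most $m$ calls on $G$, and let $0<\delta<1$. Put*
$$\Delta=\Big(\sum_f\|c_f\|\Big)\sqrt{1+\tfrac12\log\frac{dq(m+k)}{\delta}}.$$
*There is a peer $G'$ of $G$ with the following properties.*

1. *With probability at least $1-\delta$ over its coins, $\mathcal A$ runs identically on $G$ and $G'$.*
2. *$\mathrm{LP}(G)-\Delta\le \mathrm{Exact}(G')\le\mathrm{LP}(G')=\mathrm{LP}(G)$.*
3. *If $\gamma>0$, then $\mu^{\rm LP}(G')=\mu^{\rm LP}(G)$ and $\|\mu^\star(G')-\mu^{\rm LP}(G)\|^2\le2\Delta/\gamma$.*

*Each factor of $G'$ is the maximum of $\theta_f$ and at most $dq$ additive functions.*

The last statement ensures that $G'$ has tractable factors whenever $G$ does.

**Corollary 1.** *In the setting of Theorem 1, take $\delta=1/4$.*

- *(Bounds.) If $\mathcal A$ always outputs an upper bound on the exact value of every peer, then on $G$ its output is at least $\mathrm{LP}(G)-\Delta$ with probability at least $3/4$.*
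- *(Layers.) Let $\gamma=1$. If on every peer $\mathcal A$ outputs a vector within $\varepsilon$ of $\mu^\star$ with probability at least $2/3$, then $\|\mu^{\rm LP}(G)-\mu^\star(G)\|\le2\varepsilon+\sqrt{2\Delta}$.*
- *(Structures.) Let $\gamma=0$. If on every peer $\mathcal A$ evaluates and outputs an $\varepsilon$-optimal structure with probability at least $2/3$, then $\mathrm{LP}(G)-\mathrm{Exact}(G)\le\varepsilon+\Delta$.*

*Proof.* The first claim follows from items 1 and 2. In the other two cases, with probability at least $1-\frac13-\frac13-\frac14>0$ the two runs coincide and both succeed. For layers, apply the triangle inequality and item 3. For structures, the common output has the same score in both graphs, so $\mathrm{Exact}(G)\ge\mathrm{Exact}(G')-\varepsilon$. ∎

**Examples.** Suppose that $\gamma=1$, all sensitivities are at most $1$, and LP-SparseMAP has error $\alpha\sqrt d$ on $G$. An algorithm that guarantees a quarter of that error must satisfy, on this very instance,
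$$m+k\ \ge\ \frac1{4dq}\exp\Big(\frac{\alpha^4d}{32k^2}-2\Big).$$
The number of factors may also grow. For an $n\times n$ grid with bounded scores and fixed $q$, split into row and column chains, $\Delta=O(n^{3/2}\sqrt{\log(nm)})$, while the objective has scale $n^2$. The theorem says little about very small factors, which a few calls reveal completely.

### 3.2 Hiding structures from the oracles

We will plant global structures that every factor values almost as highly as its own local distribution. A call compares them with that distribution only through an additive function, so matching the marginals suffices to hide them. We first remove the effect of very large query scores.

**Lemma 1.** *For additive $\lambda$ on $S_f$, let $\lambda^\sharp(z)=\max_y[\lambda(y)-\mathrm{dist}_f(y,z)]$. Then $\lambda^\sharp$ is additive and $f$-slow, $\lambda^\sharp\ge\lambda$, and $\theta_f+\lambda^\sharp\le h_f(\lambda)$ everywhere.*

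*Proof.* The maximization separates, giving $\lambda^\sharp_j(a)=\max\{\lambda_j(a),\ \max_b\lambda_j(b)-c_{fj}\}$. This proves the first claims. The last follows from $\theta_f(z)-\mathrm{dist}_f(y,z)\le\theta_f(y)$. ∎

Fix a maximizer $\mu$ of the relaxed objective of $G$. Given a finite set $Z$ of structures and numbers $\Delta_f>0$, let $G_Z$ have the factors
$$\theta'_f(y)=\max\Big\{\theta_f(y),\ \max_{z\in Z}\big[\hat\theta_f(\mu)-\Delta_f-\mathrm{dist}_f(y,z)\big]\Big\}.\tag{1}$$
Maxima preserve sensitivities, so $G_Z$ is a peer of $G$.

**Lemma 2.** *(a) If $\lambda^\sharp(z)<\lambda^\sharp(\mu)+\Delta_f$ for all $z\in Z$, then the call $\lambda$ to factor $f$ has the same answer in $G$ and $G_Z$.*

*(b) There are $k$ calls, chosen independently of $Z$, such that if their answers are unchanged, then for every marginal vector $\nu$,*
$$\sum_f\hat\theta'_f(\nu)+\psi(\nu)\le\mathrm{LP}(G)-\tfrac\gamma2\|\nu-\mu\|^2.\tag2$$

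*Proof.* (a) Average the last inequality of Lemma 1 over a local distribution attaining $\hat\theta_f(\mu)$. This gives $\hat\theta_f(\mu)+\lambda^\sharp(\mu)\le h_f(\lambda)$. After adding $\lambda$, the term of (1) indexed by $z$ has maximum $\hat\theta_f(\mu)-\Delta_f+\lambda^\sharp(z)$, which is therefore strictly below $h_f(\lambda)$. Neither the value nor the maximizers change.

(b) The sum rule for polyhedral concave functions gives supergradients $-\lambda_f$ of $\hat\theta_f$ at $\mu$ such that $\mu$ maximizes $\psi-\sum_f\lambda_f$. Thus $h_f(\lambda_f)=\hat\theta_f(\mu)+\lambda_f(\mu)$. If the answers to these $k$ calls are unchanged, then
$$\hat\theta'_f(\nu)\le\hat\theta_f(\mu)+\lambda_f(\mu)-\lambda_f(\nu).$$
Sum over $f$ and use the $\gamma$-strong concavity of $\psi-\sum_f\lambda_f$. ∎

Next we need a small set $Z$ that reproduces $\mu$ exactly, yet whose members all look like independent samples.

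**Lemma 3.** *There is a random set $Z$ of at most $dq$ structures such that $\mu\in\operatorname{conv}Z$ always, and for every $f$, every $f$-slow $g$ and every $\beta\in(0,1)$,*
$$\Pr\Big[\max_{z\in Z}g(z)\ge g(\mu)+\|c_f\|\sqrt{1+\tfrac12\log(dq/\beta)}\Big]\le\beta.$$

*Proof.* For each $j$, cut the circle $\mathbb R/\mathbb Z$ into left-closed, right-open arcs of lengths $\mu_j(1),\dots,\mu_j(q)$. Draw independent uniform shifts $\xi_j$, and let $z_j(u)$ be the label of the arc containing $u+\xi_j$. Put $Z=\{z(u):u\in\mathbb R/\mathbb Z\}$. A uniform $u$ gives marginals exactly $\mu$.

Every member of $Z$ occurs at one of at most $dq$ *breakpoints* $u=b-\xi_j$, where $b$ is the left endpoint of an arc of variable $j$. At such a breakpoint, $z_j$ is fixed and the other $z_i$ are independent with laws $\mu_i$.

Variable $j$ contributes at most $c_{fj}$ to $g(z)-g(\mu)$. Let $t=\frac12\log(dq/\beta)$. By Cauchy–Schwarz, the positive number $\|c_f\|\sqrt{1+t}-c_{fj}$ is at least $\big(t\sum_{i\ne j}c_{fi}^2\big)^{1/2}$. By Hoeffding's inequality, the remaining variables contribute that number or more with probability at most $e^{-2t}=\beta/(dq)$. Take a union bound over the breakpoints. ∎

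*Proof of Theorem 1.* Draw $Z$ from Lemma 3, independently of the algorithm's coins. Set $\beta=\delta/(m+k)$ and $\Delta_f=\|c_f\|\sqrt{1+\frac12\log(dq/\beta)}$, so that $\sum_f\Delta_f=\Delta$.

Consider the calls that $\mathcal A$ makes on $G$, and the $k$ calls of Lemma 2(b). All are independent of $Z$. By Lemmas 1, 2(a) and 3, each has a different answer in $G_Z$ with probability at most $\beta$. If none of the algorithm's answers changes, its two runs coincide, by induction on the calls. Hence
$$\mathbb E_Z\Big[[\![\text{an answer in Lemma 2(b) changes}]\!]+\Pr_{\rm coins}(\text{the runs differ})\Big]\le\delta.$$
Fix a $Z$ for which the expression in brackets is at most $\delta$, and let $G'=G_Z$. Item 1 holds. Since $\delta<1$, the indicator vanishes, so (2) holds.

As $\theta'_f\ge\theta_f$, inequality (2) shows that $\mathrm{LP}(G')=\mathrm{LP}(G)$, attained at $\mu$. Every $z\in Z$ has $\theta'_f(z)\ge\hat\theta_f(\mu)-\Delta_f$ for all $f$. A distribution on $Z$ with marginals $\mu$ thus has exact objective at least $\mathrm{LP}(G)-\Delta$, proving item 2. Finally, (2) at $\nu=\mu^\star(G')$ gives
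$$\mathrm{LP}(G)-\Delta\le\mathrm{Exact}(G')\le\mathrm{LP}(G)-\tfrac\gamma2\|\mu^\star(G')-\mu\|^2,$$
which proves item 3. ∎

### 3.3 Other interfaces and known constraints

**Quadratic subproblems.** Theorem 1 is unchanged if a call may instead return a local SparseMAP solution and its Jacobian with respect to the unary scores. Such a call maximizes $\mathbb E_p\theta_f+\phi(\mu_p)$ for a strictly concave quadratic $\phi$. A distribution $p$ is optimal exactly when it is supported on the maximizers of $\theta_f+\nabla\phi(\mu_p)$. In the proof, charge it as the single call $\lambda=\nabla\phi(\mu_p)$, with $p$ optimal in $G$. The inequality in Lemma 2(a) is strict, so solutions for nearby scores also agree, and so do the Jacobians.

**Hard constraints.** Some restriction on black-box factors is necessary. If one factor forces two binary variables to be equal and another forces them to differ, four calls with large scores expose the conflict, however large the factors are. A known matching or tree constraint can nevertheless be accommodated.

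Let $\mathcal Y_0$ be either the injective maps $[d]\to[q]$, with $q\ge d$, or the head assignments forming a non-projective dependency tree with any number of root arcs. Restrict the exact problem to distributions on $\mathcal Y_0$, and the relaxed problem to $\operatorname{conv}\mathcal Y_0$.

**Proposition 1.** *There is an absolute constant $b>0$ with the following property. Let $\gamma=1$, and let all sensitivities and all ranges $\max\eta_j-\min\eta_j$ be at most $c$, where $c\ge1$. If $0<\varepsilon\le\frac12$ and*
$$m+k+1\le\tfrac{\delta\varepsilon}{12}\,e^{b\varepsilon^3d/2},$$
*then items 1–3 of Theorem 1 hold under the constraint $\mathcal Y_0$, with $\Delta=(5k+12)c\varepsilon d$.*

The proof is in App. A. This covers the LP-sequential alignment model of Niculae and Martins (2020), with its chain as the black-box factor.

## 4 Decoding a single structure

Let $\eta=0$, with any unary scores absorbed into the factors. Given the local distributions $p_f$ of a relaxed solution, define the following **voting decoder**:

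1. Draw $Y^f\sim p_f$ independently for each factor.
2. Give variable $j$ a label $a$ maximizing $\sum_f c_{fj}[\![Y^f_j=a]\!]$.

The *regret* of a structure $y$ is $\max_z\sum_f\theta_f(z)-\sum_f\theta_f(y)$. Let $\bar c=\sum_fc_f$, and define
$$\rho=\sum_j\ \max_{\nu}\ \mathbb E\min_a\sum_fc_{fj}[\![A_f\ne a]\!],$$
where $\nu$ ranges over distributions on $[q]$ and the $A_f$ are independent draws from $\nu$.

**Theorem 2.** *Fix any scopes and sensitivities. The voting decoder has expected regret at most $\rho+\gamma d/2$ on every factor graph with these data. Every modular algorithm limited to $m$ calls has, on some such graph, expected regret at least*
$$\rho-O\big(\|\bar c\|\sqrt{k\log(dq(m+k))}\big).$$

The proof is in App. B. For example, take two factors with unit sensitivities on all variables, and fix $q$. With polynomially many calls, the optimal regret is $(1-1/q)d+o(d)$.

## 5 The exact price of tightening

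Let $G^n$ consist of $n$ copies of the variables of $G$, each with unary scores $\eta$, and the $k$ coarse factors $\theta_f^n(y)=\sum_{i=1}^n\theta_f(y^i)$. Each copy inherits the sensitivities of $G$.

Consider deterministic modular algorithms whose output is an upper bound on the exact value of every peer of $G^n$. Let $B_n(R)$ be the infimum of their outputs on $G^n$, given at most $e^{nR}$ calls per factor.

Write $\hat\theta_f=\min_{\ell\in\mathcal L_f}\ell$ for a finite set $\mathcal L_f$ of additive functions. For a distribution $P$ on $[q]^d$, define
$$D_f(P,R)=\min\big\{\mathbb E\,\ell(Y):\ Y\sim P,\ \ I(Y_{S_f};\ell)\le R\big\}.$$
Here $\ell$ is a random element of $\mathcal L_f$, jointly distributed with $Y$, and $I$ is mutual information. This is a distortion–rate function, so it is convex and nonincreasing in $R$. Define the concave function
$$W_R(\mu)=\sup\Big\{\sum_s\alpha_s\sum_fD_f(P_s,R):\ \sum_s\alpha_sP_s\text{ is a finite mixture with marginals }\mu\Big\}.$$

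**Theorem 3.** *For every factor graph $G$ with finite scores and every $R>0$,*
$$\lim_{n\to\infty}\frac{B_n(R)}n=V(R):=\sup_\mu\ W_R(\mu)+\psi(\mu).$$
*Moreover, $V(0)=\mathrm{LP}(G)$, and $V(R)=\mathrm{Exact}(G)$ for $R\ge\max_f|S_f|\log q$. For all $R\ge0$,*
$$0\le \mathrm{LP}(G)-V(R)\le\sqrt{R/2}\,\sum_f\|c_f\|.\tag3$$

The proof is in App. C. LP-SparseMAP is thus the zero-rate member of an optimal family of relaxations.

**Example.** Take two binary variables, $\eta=0$, $\gamma=0$, and the factors $[\![y_1=y_2]\!]$ and $[\![y_1\ne y_2]\!]$. The exact value is $1$ and the relaxed value is $2$. Coding labels as $0$ and $1$, the two envelopes have pieces $1\pm(y_1-y_2)$ and $1\pm(y_1+y_2-1)$.

A satisfied factor contributes $1$ under either piece. A violated factor contributes $0$ or $2$, according to whether the piece correctly guesses which violating configuration occurred.

For $R\le\log 2$, let $e(R)\in[0,\frac12]$ have binary entropy $\log2-R$. A binary symmetric channel guesses with error $e(R)$ at rate at most $R$. Exactly one factor is always violated, so $V(R)\le1+2e(R)$. The binary rate–distortion formula gives equality for $P$ uniform on $\{00,11\}$. Thus
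$$V(R)=1+2e(R)=2-(1+o(1))\sqrt{2R}\qquad(R\to0).$$
Here (3) allows an improvement of $2\sqrt R$. The leading constant in item 2 of Theorem 1 is therefore optimal within a factor of $\sqrt2$.

## 6 Hard factors and white-box access

We now allow scores in $\mathbb Q\cup\{-\infty\}$ and give the algorithm a full description of the factors.

An *$N$-fold expansion* of $G$ has $N$ copies of its variables, each with unary scores $\eta$. Its factors are built from those of $G$ by renaming variables, taking positive combinations and taking pointwise maxima. For a marginal vector $\mu$ of an expansion, $\mu^i$ denotes its restriction to copy $i$.

**Theorem 4.** *Fix a factor graph $G$ with at least one structure of finite score, and fix $\gamma\ge0$ and $B,\varepsilon>0$. There is a polynomial-time map from 3SAT formulas to expansions $H$ of $G$, whose factors do not depend on $\eta$ and can be maximized in linear time. Writing $N$ for the number of copies, the following hold for every $\eta$ with entries in $[-B,B]$.*

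1. *Always, $\mathrm{LP}(H)=N\,\mathrm{LP}(G)$, attained by replicating a relaxed solution of $G$.*
2. *If the formula is satisfiable, then $\mathrm{Exact}(H)=N\,\mathrm{LP}(G)$. For $\gamma>0$, every copy has $\mu^\star(H)^i=\mu^{\rm LP}(G)$.*
3. *Otherwise, $|\mathrm{Exact}(H)/N-\mathrm{Exact}(G)|\le\varepsilon$. For $\gamma>0$, also $\frac1N\sum_i\|\mu^\star(H)^i-\mu^\star(G)\|^2\le\varepsilon$.*

The proof is in App. D. In any class of factors closed under these three operations, every gap of the local polytope is therefore an NP-hardness gap, up to an arbitrarily small loss.

## 7 Related work

**Tighter relaxations.** Cluster and cycle methods strengthen the local polytope by working with explicit score tables (Sontag et al., 2008; Lev-Ran et al., 2026). Theorem 1 shows that, for coarse factors of bounded sensitivity, some such knowledge of their internal form is necessary for a substantial gain. Exponential lower bounds for branch-and-bound (Dey et al., 2023) and for the number of inequalities in integer formulations (Kaibel and Weltge, 2015) concern particular families. Our bound applies to each instance, in terms of its own gap.

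**Price queries.** MAP oracles correspond to the demand queries of combinatorial auctions, and the local polytope to the configuration LP (Nisan and Segal, 2006). The closest precedent we know for our argument is Badanidiyuru et al. (2012), who hide a random bundle from demand queries in a specially constructed valuation. The idea of planting comes from this literature. Our contribution is that any model of bounded sensitivity can host the planted structures, at nearly its relaxed value and with exactly its relaxed marginals. The shifts in Lemma 3 are the device of Cranley and Patterson (1976). The voting decoder follows the sample-then-resolve pattern of Dobzinski and Schapira (2006) and Feige (2009).

**Optimality of relaxations.** Gaps have been converted into worst-case lower bounds for semidefinite programs under the Unique Games Conjecture (Raghavendra, 2008), for linear programs against constant-time algorithms (Yoshida, 2011), and for multilinear relaxations with value oracles (Vondrák, 2013). Theorem 4 is of this kind. It avoids the conjecture by allowing maxima of factors. Its proof combines the multi-prover method of Feige (1998) with the graph-cover description of the local polytope (Vontobel, 2013). Theorem 3 applies classical lossy source coding (Csiszár and Körner, 2011), with oracle calls as codewords.

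## 8 Conclusions

For coarse black-box factors of bounded sensitivity, the error of LP-SparseMAP is, up to lower-order terms, the unavoidable cost of modularity on each instance. Improving on it substantially requires exponentially many calls or more knowledge of the factors. For general hard constraints our result is only a worst-case one. It remains open which richer factor interfaces permit efficient tightening while keeping the solver generic.

# Supplementary Material

## A Known matching and tree constraints

We use the rounding theorem of Chekuri et al. (2011), which holds for an absolute constant $b>0$. Given a point $x$ in the intersection of two matroid polytopes and $0<\varepsilon\le\frac12$, there is a random common independent set $I$ with $\mathbb E\mathbf 1_I=(1-\varepsilon)x$. For all weights $w$ with entries in $[0,1]$ and all $s\in[0,1]$, it satisfies
$$\Pr[w(I)\ge(1+s)M]\le e^{-b\varepsilon s^2M}\quad\text{if }M\ge\mathbb Ew(I),$$
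$$\Pr[w(I)\le(1-s)M]\le e^{-b\varepsilon s^2M}\quad\text{if }M\le\mathbb Ew(I).$$

*Proof of Proposition 1.* View a structure as a set of pairs (variable, label). Partial injections and branchings are the common independent sets of two matroids. Round the relaxed solution $\mu$ to such a set $I$. Complete $I$ to $z\in\mathcal Y_0$ by assigning unused labels, or by attaching headless words to the root.

Let $g$ be additive with each $g_j$ valued in $[0,1]$. Apply the upper tail with $M=\max\{g(\mu),\varepsilon d\}\le d$ and $s=\varepsilon d/M$. It bounds the $g$-weight of $I$ by $g(\mu)+2\varepsilon d$, except with probability $e^{-b\varepsilon^3d}$. The lower tail, with unit weights, $M=(1-\varepsilon)d$ and $s=\varepsilon$, gives $d-|I|\le2\varepsilon d$, except with probability $e^{-b\varepsilon^3d/2}$. Hence
$$\Pr[g(z)>g(\mu)+4\varepsilon d]\le2e^{-b\varepsilon^3d/2}.\tag4$$

Let $Z$ consist of $\lceil1/\varepsilon\rceil$ independent samples, with average $\bar z$. Use (1) with $\Delta_f=5c\varepsilon d$. Lemma 2 holds with the same proof on the domain $\operatorname{conv}\mathcal Y_0$. By (4), any fixed call changes its answer with probability at most $\beta=(3/\varepsilon)e^{-b\varepsilon^3d/2}$. By hypothesis, $(m+k+1)\beta\le\delta/4$.

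Applying (4) to a rescaling of $\mu-\eta$ gives $\langle\eta-\mu,\bar z-\mu\rangle\ge-8c\varepsilon d$, except with probability $\beta$. Also, the law of $z_j$ is $(1-\varepsilon)\mu_j$ plus $\varepsilon$ times a distribution, so
$$\mathbb E\|\bar z-\mu\|^2\le2\varepsilon^2d+\varepsilon d\le2\varepsilon d.$$
Thus $\|\bar z-\mu\|^2\le8\varepsilon d$ with probability at least $3/4$.

With probability at least $1/2$, both of these bounds and (2) hold. Conditioned on this event, the runs differ with probability at most $2m\beta\le\delta$. Fix a $Z$ in the event for which they differ with probability at most $\delta$. Then $\psi(\bar z)\ge\psi(\mu)-12c\varepsilon d$, so the empirical distribution of the samples has exact objective at least $\mathrm{LP}(G)-(5k+12)c\varepsilon d$. Items 2 and 3 follow from (2) as before. ∎

## B Decoding

*Proof of Theorem 2.* The decoded structure satisfies $\theta_f(y)\ge\theta_f(Y^f)-\mathrm{dist}_f(y,Y^f)$. For each $j$, the labels $Y_j^f$ are independent draws from $\mu_j$. The expected score is therefore at least $\sum_f\hat\theta_f(\mu)-\rho$. Optimality of $\mu$ gives $\sum_f\hat\theta_f(\mu)\ge\max_z\sum_f\theta_f(z)-\gamma d/2$, proving the upper bound.

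For the lower bound, take $\gamma=0$, since regret does not depend on $\gamma$. Let $\mu_j$ attain the maximum in the $j$th term of $\rho$. Draw independent sets $Z_f$ as in Lemma 3, and define $G$ by
$$\theta_f(y)=-\min_{z\in Z_f}\mathrm{dist}_f(y,z).$$
Since $\mu\in\operatorname{conv}Z_f$ for every $f$, we have $\mathrm{LP}(G)=0$. On the other hand,
$$-\mathrm{Exact}(G)=\min_{(z^f\in Z_f)_f}\ \sum_j\min_a\sum_fc_{fj}[\![z^f_j\ne a]\!].$$

There are at most $(dq)^k$ choices of one breakpoint per factor. Each choice fixes entries in at most $k$ variables, whose terms in $\rho$ total at most $\sqrt k\|\bar c\|$. The other summands are independent, lie in $[0,\bar c_j]$, and have the expectations appearing in $\rho$. By Hoeffding's inequality and a union bound, some realization has
$$\mathrm{Exact}(G)\le-\rho+O\big(\|\bar c\|\sqrt{k\log(dq)}\big).$$

Append to the algorithm $k$ calls evaluating its output, and apply Theorem 1 with $\delta=1/d$. The optimum of $G'$ is at least $-\Delta$. With probability at least $1-1/d$, the output on $G'$ scores at most $\mathrm{Exact}(G)$, and regret is always nonnegative. The claim follows because $\sum_f\|c_f\|\le\sqrt k\|\bar c\|$ and $\rho/d\le\|\bar c\|$. ∎

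## C The rate–distortion formula

### C.1 Lower bound

We may assume that every factor is called at least once. Let $\lambda_1,\lambda_2,\dots$ be the calls to factor $f$ on $G^n$, with answer values $h_1,h_2,\dots$. Put
$$g_r=h_r-\lambda_r^\sharp,\qquad U_f=\min_rg_r.$$
By Lemma 1, $U_f$ has the prescribed sensitivities, $U_f\ge\theta^n_f$, and $U_f+\lambda_r\le h_r$.

For $0<t\le1$, the factor $(1-t)U_f+t\theta^n_f$ therefore returns the same values and maximizers as $\theta_f^n$ on all these calls. Letting $t\to0$, the algorithm's output is at least the exact value of the graph with factors $U_f$.

Let $Y\sim P^{\otimes n}$, and let $J$ be the first index attaining $U_f(Y)$. Write $\nu^i_J$ for the marginals of $Y^i$ given $J$. Each $g_r$ is an additive majorant of $\theta^n_f$, so
$$\mathbb E\,U_f(Y)=\mathbb E\,g_J(\nu_J^1,\dots,\nu_J^n)\ge\sum_i\mathbb E\,\hat\theta_f(\nu^i_J)=\sum_i\mathbb E\,\ell_i(Y^i),$$
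where $\ell_i\in\mathcal L_f$ attains $\hat\theta_f(\nu^i_J)$ and is a function of $J$. Independence of the copies and data processing give
$$\sum_iI(Y^i_{S_f};\ell_i)\le I(Y;J)\le nR.$$
By convexity and monotonicity, $\mathbb E\,U_f(Y)\ge nD_f(P,R)$.

Now evaluate the exact objective at $\sum_s\alpha_sP_s^{\otimes n}$. Every copy has the marginals of $\sum_s\alpha_sP_s$. Taking suprema gives $B_n(R)\ge nV(R)$.

### C.2 Upper bound

We use the type covering lemma (Csiszár and Körner, 2011, Lemma 9.1). Fix finite alphabets and a nonnegative distortion for which every source letter has a reproduction of distortion zero. For every $\zeta>0$ and all sufficiently large $n$, the following holds for all empirical distributions $P$ and levels $D\ge0$. The sequences with empirical distribution $P$ can be covered, within average distortion $D$, by at most $e^{n(R(P,D)+\zeta)}$ codewords, where $R(P,D)$ is the rate–distortion function.

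Apply this with reproduction alphabet $\mathcal L_f$, distortion $\ell(y)-\theta_f(y)$, and $0<\zeta<R/2$. The hypothesis holds because $\hat\theta_f=\theta_f$ on structures. There are polynomially many empirical distributions. For large $n$, we thus obtain at most $e^{nR}$ codewords $(\ell_1,\dots,\ell_n)$ such that every $y$, with empirical distribution $P_y$, has a codeword satisfying
$$\frac1n\sum_i\ell_i(y^i)\le D_f(P_y,R-2\zeta)\le D_f(P_y,R)+O(\zeta/R).$$
The last step uses convexity, with a constant depending only on $G$ and $\mathcal L_f$.

For each codeword, make the call $\lambda(y)=-\sum_i\ell_i(y^i)$. Output the exact value of the graph whose factors are $\min_\lambda[h_f(\lambda)-\lambda]$, the minimum being over these calls. This is a valid upper bound on every input.

On $G^n$, all answer values are at most zero. The total factor score of $y$ in the constructed graph is then at most $nW_R(\mu_{P_y})+O(n\zeta/R)$. Concavity of $W_R$ and $\psi$ bounds the output by $nV(R)+O(n\zeta/R)$. Letting $\zeta\to0$ proves the limit.

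### C.3 Endpoints

At rate zero, $\ell$ is independent of $Y_{S_f}$, so $D_f(P,0)=\hat\theta_f(\mu_P)$. At rate $|S_f|\log q$, it may be any function of $Y_{S_f}$, so $D_f(P,R)=\mathbb E_P\theta_f$. These identities give the two endpoint values.

Monotonicity gives the left inequality in (3). For the right one, apply Corollary 1 to $G^n$ with $m\le ke^{nR}$, divide by $n$, and let $n\to\infty$. This completes the proof of Theorem 3. ∎

## D Hardness of expansions

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). An instance is a right-regular bipartite graph with a map $\pi_{uw}:[A]\to[L]$ on each edge. An edge is satisfied when the label of its left vertex $u$ maps to the label of its right vertex $w$. For every $\zeta>0$, there are constants $A,L$ and a polynomial-time reduction from 3SAT with two properties. Satisfiable formulas yield fully satisfiable instances. For all other formulas, no labeling satisfies more than a $\zeta$ fraction of the edges.

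### D.1 Construction

The consistent tuples $(\mu,(p_f))$ of $G$, with each $p_f$ supported on configurations of finite score, form a rational polytope. Let $M$ be a common denominator of its vertices. Let $T$ be a constant chosen below.

A *block* $e$ consists of a right vertex $w$ and a tuple $(u_{f,t})_{f,\,t\in[T]}$ of its neighbors, with repetitions allowed. For every block $e$ and every $x\in\mathbb Z_M^L$, create a copy $y^{e,x}$ of the variables of $G$.

A *wiring* for $f$ is a family $\kappa=(\kappa_j)_{j\in S_f}$ of permutations of $\mathbb Z_M$. For $r\in[L]$, define a distribution $\mathcal D(r,\kappa)$ on tuples $(x^j)_{j\in S_f}$ as follows. Draw $v$ uniformly from $\mathbb Z_M$, set $x^j_r=\kappa_j(v)$, and draw all other coordinates independently and uniformly. Each $x^j$ is then uniform. Put
$$\Theta_{f,e,r}(y)=\max_\kappa\ \mathbb E_{\mathcal D(r,\kappa)}\ \theta_f\big((y_j^{e,x^j})_{j\in S_f}\big).$$
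For every $f$, every $t\in[T]$ and every left vertex $u$, the graph $H$ has the factor
$$\frac{M^L}{T}\ \max_{a\in[A]}\ \sum_{e:\,u_{f,t}=u}\Theta_{f,e,\pi_{uw}(a)}(y),\tag5$$
where $w$ is the right vertex of $e$.

This is an expansion of polynomial size. Blocks are disjoint and have constant size. One can therefore maximize (5), plus any additive function, in linear time by enumerating $a$ and optimizing each block.

### D.2 The relaxed value and satisfiable formulas

Let $\nu^e$ be the average of the copies in block $e$. Since each $x^j$ is uniform, $\Theta_{f,e,r}(y)\le\hat\theta_f(\nu^e)$. This bound is concave in the one-hot encoding of $y$, so the resulting bound on (5) also holds for its concave envelope. Summing and using concavity of $\psi$ gives $\mathrm{LP}(H)\le N\,\mathrm{LP}(G)$.

Conversely, fix a vertex $(\mu,(p_f))$ of the polytope above. Choose maps $\sigma_j:\mathbb Z_M\to[q]$ with empirical distributions $\mu_j$. Given any coordinates $r_e\in[L]$, draw a uniform $s\in\mathbb Z_M$ and set
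$$y_j^{e,x}=\sigma_j(x_{r_e}+s).\tag6$$
Every copy has marginals $\mu$.

List $M$ local configurations $(z^v)_{v\in\mathbb Z_M}$ with empirical distribution $p_f$. Since the marginals agree, for every $s$ there is a wiring with $\sigma_j(\kappa_j(v)+s)=z^v_j$. Hence $\Theta_{f,e,r_e}(y)\ge\mathbb E_{p_f}\theta_f$.

In the relaxation, each factor may fix any label $a$ and use (6) with $r_e=\pi_{uw}(a)$. Mixing over vertices reproduces an optimal relaxed solution of $G$ in every copy, proving item 1.

If the Label Cover instance is fully satisfiable, let $r_e$ be the label of $w$ in a satisfying labeling. The same distribution (6) then serves all factors simultaneously. Mixing over vertices proves item 2, where the claim about marginals follows from uniqueness.

### D.3 Unsatisfiable formulas

Fix a structure $y$ of $H$ with finite score, and a maximizing label in each factor (5). Each block then receives $kT$ projected labels $r_{f,t}$. Call the block *good* if they are all distinct.

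Two fixed positions $(f,t)\ne(f',t')$ agree on at most a $\zeta$ fraction of the blocks. Indeed, given $w$, their two neighbors are independent. The second position thus defines a random labeling of the right vertices, and the first a labeling of the left vertices. The expected fraction of edges satisfied is the agreement probability. So all but a $(kT)^2\zeta$ fraction of the blocks are good.

Fix a good block $e$ and a factor $f$, with maximizing wirings $\kappa_t$. Relative to the uniform distribution, the density of $\mathcal D(r_{f,t},\kappa_t)$ has mean $1$, is at most $M^d$, and depends only on coordinate $r_{f,t}$. These $T$ densities are therefore independent, and their average has variance at most $M^d/T$. The mixture
$$\bar{\mathcal D}_f=\frac1T\sum_t\mathcal D(r_{f,t},\kappa_t)$$
is thus within total variation $\beta=\sqrt{M^d/T}$ of uniform.

Let $P_e$ be the law of $(y_j^{e,x^j})_{j\in[d]}$ for independent uniform $x^j$. Its marginals are $\nu^e$. Under $\bar{\mathcal D}_f$ the score $\theta_f$ is always finite, so $P_e$ is infeasible with probability at most $k\beta$. Move that mass to a fixed feasible structure, obtaining $P'_e$.

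The restriction of $P'_e$ to $S_f$ is within $(k+1)\beta$ of the law induced by $\bar{\mathcal D}_f$. The block's total factor score, divided by $M^L$, is therefore at most $\mathbb E_{P'_e}\sum_f\theta_f+O(\beta)$. Also, $\|\mu_{P'_e}-\nu^e\|=O(\beta)$. Here and below, constants depend only on $G$, $\gamma$ and $B$. For blocks that are not good, take any feasible $P'_e$, incurring error $O(1)$.

Let $\omega=\beta+(kT)^2\zeta$. Take an optimal distribution for $H$, with copy marginals $\mu^i$ averaging to $\bar\mu$. Averaging $P'_e$ over blocks and over $y$ gives a feasible distribution $P'$ for $G$ with $\|\mu_{P'}-\bar\mu\|=O(\omega)$ and
$$\frac{\mathrm{Exact}(H)}N\le\mathbb E_{P'}\sum_f\theta_f+\psi(\mu_{P'})-\frac\gamma{2N}\sum_i\|\mu^i-\bar\mu\|^2+O(\omega).$$
By strong concavity in the marginals, the first two terms total at most $\mathrm{Exact}(G)-\frac\gamma2\|\mu_{P'}-\mu^\star(G)\|^2$. Combining the two quadratic terms gives
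$$\frac{\mathrm{Exact}(H)}N\le\mathrm{Exact}(G)-\frac\gamma{2N}\sum_i\|\mu^i-\mu^\star(G)\|^2+O(\omega),$$
where the quadratic term is absent if $\gamma=0$.

Finally, $\mathrm{Exact}(H)\ge N\,\mathrm{Exact}(G)$, because all copies may be given the same random structure. Choosing $T$ large and then $\zeta$ small proves item 3, and with it Theorem 4. ∎
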